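\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\tO}{\widetilde{\mathcal{O}}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\Vio}{\mathrm{Vio}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\conv}{\mathrm{conv}}
\newcommand{\dotp}[2]{\langle #1,#2\rangle}

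\title{Online Mirror Descent under\\ Nonlinear Stochastic Equality Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study online convex optimization on the $d$-dimensional probability simplex under long-term stochastic equality constraints. The known guarantees that are logarithmic in $d$ require the equalities to be affine, because otherwise the Lagrangian is not convex. We remove this requirement and determine the optimal rates up to logarithmic factors, with no constraint qualification. If each equality is a difference of smooth convex functions, regret and violation are both $\tO(\sqrt T)$, with polylogarithmic dependence on $d$. For arbitrary smooth constraints, the optimal trade-off is regret $T^\beta$ against violation $T^{1-\beta/2}$ for $\beta\in[1/2,2/3]$, and a single quadratic equality attains the lower bound. Without smoothness, or on the Euclidean ball, no sublinear guarantee exists in high dimension. The algorithm runs mirror descent on exchangeable laws of sequences of vertices, and plays the predictive law of the next vertex after a random number of draws. Accuracy $\varepsilon$ in the first case costs $d^{\tO(1/\varepsilon)}$ function evaluations, and we show that $d^{\Omega(1/\varepsilon)}$ are necessary.
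\end{abstract}

\section{Introduction}

In online convex optimization (OCO), a learner picks $\mu^t\in\Delta$ at each slot $t=0,\dots,T-1$ and then sees a convex loss $f^t$. Gradient descent has regret $\mathcal O(\sqrt T)$ \citep{zinkevich}. When $\Delta$ is the probability simplex in $\R^d$, entropic mirror descent has regret $\mathcal O(\sqrt{T\log d})$, so learning is possible with far fewer slots than coordinates. We ask when this remains true if the learner must also keep the sums
\[
\sum_{t=0}^{T-1}g_i^t(\mu^t)\quad(i=1,\dots,L),\qquad
\Big|\sum_{t=0}^{T-1}h_j^t(\mu^t)\Big|\quad(j=1,\dots,M)
\]
small, where $g_i^t$ and $h_j^t$ are random functions revealed after the decision.

Some assumption is needed, since \citet{mannor} ruled out competing with the hindsight optimum under arbitrary constraints. For fixed convex inequalities, \citet{mahdavi} and \citet{jenatton} gave primal-dual methods, the latter with regret $\mathcal O(T^{\max\{\beta,1-\beta\}})$ and violation $\mathcal O(T^{1-\beta/2})$. For i.i.d.\ convex inequalities, \citet{yu2017} obtained $\mathcal O(\sqrt T)$ for both under the Slater condition. Our starting point is the work of \citet{wei}. They replaced the Slater condition by a bound on Lagrange multipliers, which admitted equality constraints, and they obtained logarithmic dependence on $d$ on the simplex. Recently \citet{yu2026}, building on \citet{sinha}, proved $\mathcal O(\sqrt T)$ regret and $\mathcal O(\sqrt T\log T)$ violation for a stochastic convex inequality with no regularity condition.

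All of these results need a convex Lagrangian. The multiplier of an equality can have either sign, so equalities must be affine. This is a severe restriction. The data center model of \citet{wei} has logarithmic service curves, and asking two clusters to deliver equal service already falls outside the theory. So does prescribing the variance of a portfolio, or equalizing the mean logistic score of two groups.

Much less is known beyond convexity. Randomized decisions are a standard way to handle nonconvex constraints \citep{cotter}. \citet{castiglioni} reduce such constraints to regret minimization for the Lagrangian, but the general regret bounds for nonconvex Lipschitz losses grow polynomially with $d$ \citep{krichene,suggala}. \citet{pan} state a $T^{8/9}$ rate for a Lagrangian saddle-point criterion, which is a different quantity from the two studied here. We know of no earlier result that bounds both regret and violation for nonlinear equalities when $d\gg T$.

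\subsection{Contributions}

We show that logarithmic dependence on $d$ survives for \emph{every} smooth constraint on the simplex, and we find the optimal exponents of $T$. The table gives the minimax value of the larger of regret and violation, for convex Lipschitz losses and $d=T^2$.

\begin{center}
\begin{tabular}{llll}
\toprule
Decision set & Equality constraint & Rate & Reference\\
\midrule
simplex & affine, bounded multipliers & $\widetilde\Theta(\sqrt T)$ & \citet{wei}\\
simplex & difference of smooth convex & $\widetilde\Theta(\sqrt T)$ & Theorem \ref{thm:main}(a)\\
simplex & smooth & $\widetilde\Theta(T^{2/3})$ & Theorems \ref{thm:main}(c), \ref{thm:lower}(a)\\
simplex & convex Lipschitz & $\Theta(T)$ & Theorem \ref{thm:lower}(b)\\
Euclidean ball & smooth convex & $\Theta(T)$ & Theorem \ref{thm:lower}(c)\\
\bottomrule
\end{tabular}
\end{center}

Our upper bounds hold with high probability, allow nonsmooth convex inequalities alongside the equalities, and assume nothing about multipliers. For i.i.d.\ equalities they can be made to hold without cancellation between slots (Corollary \ref{cor:abs}). They rest on a result about unconstrained nonconvex learning (Theorem \ref{thm:base}). In particular, smooth nonconvex losses on the simplex admit global regret $\mathcal O(\sqrt{T\log d})$, the same order as linear losses.

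These results concern the number of slots needed to learn. The algorithm does not run in polynomial time, and Proposition \ref{prop:query} shows that this is unavoidable in the oracle model. On convex instances the earlier algorithms are efficient and lose fewer factors of $\log T$.

The main new step is an inequality (Lemma \ref{lem:convex}) in which the Jensen gaps along a martingale of predictive laws pay for the instability of mirror descent on a very large lifted space. Several ingredients come from elsewhere. Sampling vertices is Maurey's method \citep{pisier}, and the same grid underlies approximation schemes for polynomials on the simplex \citep{deklerk}. Conditioning on a few coordinates is the rounding technique of \citet{brs}. Our regularizer is a dilated entropy \citep{hoda}. \citet{cly} split a convex loss into a linear part and a nonnegative Bregman remainder to analyze empirical risk minimization. The class $\cW$ below is a variant of the gradient complexity of \citet{eldan}, and the packings in our lower bounds are in the spirit of \citet{feldman}.

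\subsection{Notation}

Throughout, $d\ge2$, $[d]=\{1,\dots,d\}$, and $\Delta$ is the simplex with vertices $e_1,\dots,e_d$. For a distribution $P$ on $\Delta$ we write $F(P)=\int F\,dP$. The $\sigma_l$ are independent uniform signs, and $[x]_+=\max\{x,0\}$. A \emph{dyadic} integer is one of $1,2,4,\dots$. The letters $c,C$ denote positive absolute constants, and $\tO$ hides powers of $\log(dT(L+M)/\delta)$.

\section{Problem Formulation and Algorithms}

\subsection{Basic definitions}

\begin{definition}
We use four classes of functions on $\Delta$.
\begin{enumerate}
\item $\cC$ consists of the convex functions $\phi$ that have at each $x\in\Delta$ a subgradient with $\|\nabla\phi(x)\|_\infty\le1$.
\item $\cS$ consists of the $C^1$ functions $u$ with $\|\nabla u(x)\|_\infty\le1$ and $\|\nabla u(x)-\nabla u(y)\|_\infty\le\|x-y\|_1$ on $\Delta$.
\item $\cD$ consists of the $u\in\cS$ of the form $v-v'$ with $v,v'\in\cS$ convex.
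\item $\cW(\Gamma)$ consists of the $u$ for which some seminorm $\rho$ satisfies $|u(x)-u(y)|\le\rho(x-y)$ and
\begin{equation}\label{eq:width}
\E\,\rho\Big(\sum_{l=1}^k\sigma_l(e_{a_l}-e_{b_l})\Big)\le\Gamma\sqrt k\qquad\text{for all }k\le T\text{ and }a_l,b_l\in[d].
\end{equation}
\end{enumerate}
\end{definition}

Each class is convex and contains $0$, and the last three are symmetric. The class $\cS$ contains every function whose first and second partial derivatives are bounded by $1$. Up to a constant factor, $\cD$ contains $\sum_i\varphi_i(\mu_i)$, $\varphi(\dotp a\mu)$ and $\dotp a\mu\dotp b\mu$, for $a,b\in[-1,1]^d$ and scalar functions with two bounded derivatives. This covers the three examples in the introduction.

The class $\cW$ also allows kinks. If $A\in[-1,1]^{n\times d}$ and $\Phi$ is $1$-Lipschitz for $\|\cdot\|_\infty$, then $\Phi(A\mu)$ lies in $\cW(2\sqrt{2\log 2n})$, with $\rho(v)=\|Av\|_\infty$. Less obviously, smoothness alone forces a small value of $\Gamma$.

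\begin{lemma}\label{lem:width}
$\cS\subseteq\cW(\Gamma_0)$, where $\Gamma_0=160\log(2d)\log_2(2T)$.
\end{lemma}

The proof is in Section \ref{sec:pf-width}. A polytope with $d$ vertices in the unit ball of any norm is the image of $\Delta$ under a linear map of norm at most one from $\ell_1$. Our upper bounds therefore apply to such polytopes too.

\subsection{Problem formulation}

Let $\cF_t$ be the history before slot $t$. The learner chooses an $\cF_t$-measurable distribution $P^t$ and draws $\mu^t\sim P^t$. The environment produces $f^t,g_i^t,h_j^t$, which may depend on $\cF_t$ but are conditionally independent of $\mu^t$. These functions are then revealed. A function from a sum of two classes is revealed together with its two summands.

A fixed distribution $\pi$ on $\Delta$ is \emph{feasible} if $\E[g_i^t(\pi)\mid\cF_t]\le0$ and $\E[h_j^t(\pi)\mid\cF_t]=0$ for all $i,j,t$. Define
\[
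\Reg(\pi)=\sum_{t=0}^{T-1}\big(f^t(\mu^t)-f^t(\pi)\big),\qquad
\Vio=\max_{i,j}\Big\{\Big[\sum_{t=0}^{T-1}g_i^t(\mu^t)\Big]_+,\ \Big|\sum_{t=0}^{T-1}h_j^t(\mu^t)\Big|\Big\}.
\]
For i.i.d.\ constraints and losses fixed in advance, $\pi$ may be the best decision in hindsight that satisfies the constraints in expectation, or the best randomized such decision.

\begin{assumption}\label{as:basic}
We have $L+M\ge1$ and $|g_i^t|,|h_j^t|\le1$ on $\Delta$, and a feasible $\pi$ exists.
\end{assumption}

\subsection{Mirror descent on exchangeable laws}

Fix $J\ge1$, $K=2^J$ and $N=2K$. Let $\cE$ be the polytope of distributions of $z=(z_1,\dots,z_N)\in[d]^N$ that are invariant under permutations of the positions. A point $x\in\Delta$ is represented by $x^{\otimes N}\in\cE$. Put $k_0=0$ and $k_j=2^j$ for $1\le j\le J$. A sequence $z$ and a law $q\in\cE$ give \emph{empirical} and \emph{predictive} points of $\Delta$:
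\[
\hat z_k=\frac1k\sum_{l=1}^ke_{z_l},\qquad m_j^q(z)=\E_q\big[e_{z_{k_j+1}}\mid z_1,\dots,z_{k_j}\big].
\]
By exchangeability, the index $k_j+1$ can be replaced by any later one. Hence $m_0^q,\dots,m_J^q$ is a martingale under $q$.

The weights $w_0=2/N$ and $w_j=k_j/N$ for $1\le j\le J$ sum to one. Let $P_q$ be the law of $m_j^q(z)$ when $z\sim q$ and $j\sim w$ are independent.

Write $\KL_n$ for the Kullback--Leibler divergence of the law of $(z_1,\dots,z_n)$ under $q'$ from its law under $q$, with $\KL_0=0$. Define
\[
D_1(q',q)=\sum_{n\le N\text{ dyadic}}\frac{\KL_n}{n},\qquad
D_2(q',q)=\sum_{j=0}^J\big(\KL_{k_j+1}-\KL_{k_j}\big),\qquad D=3D_1+D_2.
\]
Finally, for $\phi\in\cC$ and $q$ of full support, define the linearization
\[
\ell_{\phi,q}(z)=\phi(m_J^q(z))+\dotp{\nabla\phi(m_J^q(z))}{e_{z_{K+1}}-m_J^q(z)}.
\]

\begin{algorithm}[h]
\caption{}\label{alg:base}
Let $q^0$ be uniform on $[d]^N$. \textbf{For} $t=0,1,\dots$:
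\begin{enumerate}
\item Output $P^t=P_{q^t}$. In the \emph{empirical mode}, output instead the law of $\hat z_N$ under $q^t$.
\item Receive $F^t=\phi^t+u^t$ with $\phi^t\in\cC$, and set $\ell^t(z)=\ell_{\phi^t,q^t}(z)+u^t(\hat z_N)$.
\item Let $q^{t+1}$ minimize $\E_q\ell^t+N\,D(q,q^t)$ over $q\in\cE$.
\end{enumerate}
\end{algorithm}

Each slot evaluates the functions at $\mathcal O(d^N)$ points and solves one convex program of that size.

\subsection{The primal-dual algorithm}

List the functions $0$, $g_i^t$, $h_j^t$ and $-h_j^t$ as $c_1^t,\dots,c_{\bar M}^t$, where $\bar M=1+L+2M$. Algorithm \ref{alg:pd} halves the weight of the loss whenever a queue becomes large. This is a restarted form of the exponential Lyapunov method of \citet{sinha} and \citet{yu2026}.

\begin{algorithm}[h]
\caption{}\label{alg:pd}
The parameters are $N$, $\kappa\in(0,1]$ and $U>0$. Let $\eta=\sqrt{2\log(\bar M)/T}$. The algorithm runs in phases $\nu=0,1,\dots$. Each phase starts with a new copy of Algorithm \ref{alg:base} and with $Q=0\in\R^{\bar M}$.

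\textbf{For} each slot $t$ of phase $\nu$:
\begin{enumerate}
\item Let $\lambda^t$ be the probability vector with $\lambda_i^t\propto\exp(\eta Q_i)$.
\item Get $P^t$ from Algorithm \ref{alg:base}, play $\mu^t\sim P^t$, and observe the functions.
\item Give $F^t=\frac12\big(2^{-\nu}f^t+\kappa\sum_i\lambda_i^tc_i^t\big)$ to Algorithm \ref{alg:base}.
\item Add $c_i^t(P^t)$ to each $Q_i$. If $\max_iQ_i\ge2U/\kappa$, end the phase.
\end{enumerate}
\end{algorithm}

\section{Main results}

\begin{theorem}\label{thm:main}
Suppose Assumption \ref{as:basic} holds, $T\ge16\max\{1,\log d\}$ and $\delta\in(0,1)$. Run Algorithm \ref{alg:pd} with the parameters given in Section \ref{sec:pf-main}. For each feasible $\pi$, the following holds with probability at least $1-\delta$.
\begin{enumerate}
\item[(a)] If $f^t,g_i^t\in\cC+\cD$ and $h_j^t\in\cD$, then
\[
\Reg(\pi)\le C\Lambda,\qquad \Vio\le C\Lambda\log T,\qquad\text{where }\Lambda=\sqrt{T\log d}\,\log T+\sqrt{T\log(\bar M/\delta)}.
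\]
\item[(b)] If $f^t,g_i^t,h_j^t\in\cS$, then the same bounds hold in the empirical mode.
\item[(c)] Let $\Gamma\ge1$ and $\beta\in[1/2,2/3]$. If $f^t\in\cC$, $g_i^t\in\cC+\cW(\Gamma)$ and $h_j^t\in\cW(\Gamma)$, then
\[
\Reg(\pi)=\tO(T^\beta),\qquad\Vio=\tO(\Gamma\,T^{1-\beta/2}).
\]
By Lemma \ref{lem:width}, this covers all constraints in $\cS$ with $\Gamma=\tO(1)$.
\end{enumerate}
\end{theorem}

The main work is the following deterministic bound for the unconstrained problem.

\begin{theorem}\label{thm:base}
Let $N\le T$ and $R_N=15J(N\log d+T/N)$. For every $\tau\le T$ and every distribution $\pi$ on $\Delta$, Algorithm \ref{alg:base} satisfies $\sum_{t<\tau}(F^t(P^t)-F^t(\pi))\le A$, where
\begin{enumerate}
\item[(a)] $A=R_N$ if all $u^t\in\cD$;
\item[(b)] $A=R_N$ in the empirical mode, if all $\phi^t=0$ and $u^t\in\cS$;
\item[(c)] $A=R_N+10\Gamma T/\sqrt N$ if all $u^t\in\cW(\Gamma)$ with $\Gamma\le1$.
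\end{enumerate}
\end{theorem}

The quantity $\Vio$ lets errors of opposite signs cancel. For i.i.d.\ equalities we can instead make the decisions themselves nearly feasible on average. Let $\bar h_j=\E h_j^t$ and $\hat h_j^t=\frac1{t+1}\sum_{s\le t}h_j^s$, and put $\varepsilon_t=5\sqrt{\log(4dMT/\delta)/(t+1)}$.

\begin{corollary}\label{cor:abs}
Suppose the $h_j^t\in\cS$ are i.i.d.\ over $t$, and $\pi$ is a feasible point mass. Consider case (a) of Theorem \ref{thm:main} with the two convex pieces of each $h_j^t$ revealed, or case (c) with $\Gamma\ge\Gamma_0$. Replace each equality by the two inequalities $[\pm\hat h_j^t-\varepsilon_t]_+\le0$. With probability at least $1-2\delta$, the bounds of that case hold, and $\max_j\sum_t|\bar h_j(\mu^t)|$ is of the order of the violation bound.
\end{corollary}

The corollary is proved in Section \ref{sec:pf-abs}.

\subsection{Proof of the unconstrained regret bound}

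We use three lemmas, proved in Sections \ref{sec:pf-push}--\ref{sec:pf-smooth}. The first is the usual pushback inequality of mirror descent, as in Lemma 1 of \citet{wei}.

\begin{lemma}\label{lem:push}
Each $q^t$ has full support, and $D\ge0$. For every $q\in\cE$ we have $D(q,q^0)\le(4J+7)\log d$ and
\[
\E_{q^{t+1}}\ell^t+ND(q^{t+1},q^t)\le\E_q\ell^t+ND(q,q^t)-ND(q,q^{t+1}).
\]
\end{lemma}

The next lemma is the key step. The surrogate $\ell_{\phi,q}$ is built at the deepest level $J$, where the proximal term is too weak to keep the iterates stable. The learner, however, sometimes plays a shallower level, and by Jensen's inequality this lowers a convex loss. The saving covers the instability at every scale.

\begin{lemma}\label{lem:convex}
Let $\phi\in\cC$ and $q,q'\in\cE$, with $q$ of full support. Then
\[
\phi(P_q)\le\E_{q'}\ell_{\phi,q}+N\big(2D_1(q',q)+D_2(q',q)\big)+\frac{2(J+1)}N.
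\]
\end{lemma}

Shallow levels have a cost for the nonconvex summand. At depth $k$ it is of order $1/k$ for $\cD$ and $\Gamma/\sqrt k$ for $\cW(\Gamma)$. Since depth $k$ is played with probability $k/N$, this difference produces the two exponents of Theorem \ref{thm:main}.

\begin{lemma}\label{lem:smooth}
Let $N\le T$, $x\in\Delta$ and $q,q'\in\cE$, with $q$ of full support.
\begin{enumerate}
\item[(i)] If $u\in\cS\cup\cW(1)$, then $\E_qu(\hat z_N)\le\E_{q'}u(\hat z_N)+ND_1(q',q)+(J+2)/(2N)$.
\item[(ii)] $\E_{x^{\otimes N}}u(\hat z_N)-u(x)$ is at most $2/N$ for $u\in\cS$, and at most $\Gamma/\sqrt N$ for $u\in\cW(\Gamma)$.
\item[(iii)] $u(P_q)-\E_qu(\hat z_N)$ is at most $(3J+4)/N$ for $u\in\cD$, and at most $9\Gamma/\sqrt N$ for $u\in\cW(\Gamma)$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:base}]
By linearity we may take $\pi$ to be a point mass at $x$. Put $q^*=x^{\otimes N}$. Under $q^*$, the vector $e_{z_{K+1}}$ has mean $x$ and is independent of $m=m_J^{q^t}(z)$. Convexity gives
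\begin{equation}\label{eq:tangent}
\E_{q^*}\ell_{\phi^t,q^t}=\E_{q^*}\big[\phi^t(m)+\dotp{\nabla\phi^t(m)}{x-m}\big]\le\phi^t(x).
\end{equation}
In case (a), apply Lemma \ref{lem:convex} and Lemma \ref{lem:smooth}(i),(iii) with $q=q^t$ and $q'=q^{t+1}$:
\[
F^t(P^t)\le\E_{q^{t+1}}\ell^t+ND(q^{t+1},q^t)+\frac{5.5J+7}N.
\]
Lemma \ref{lem:push}, \eqref{eq:tangent} and Lemma \ref{lem:smooth}(ii) then give
\[
F^t(P^t)-F^t(x)\le ND(q^*,q^t)-ND(q^*,q^{t+1})+\frac{5.5J+9}N.
\]
Sum over $t<\tau$, and note that $4J+7$ and $5.5J+9$ are both at most $15J$. In case (b), $F^t(P^t)=\E_{q^t}u^t(\hat z_N)$, so part (iii) is not needed. In case (c), parts (ii) and (iii) contribute at most $10\Gamma/\sqrt N$ per slot.
\end{proof}

\begin{remark}\label{rem:sharp}
In case (b), the choice $D=\sum_{n\le N\text{ dyadic}}n^{-3/2}\KL_n$ gives $A=4(N\log d+T/N)$; see the end of Section \ref{sec:pf-smooth}. Smooth nonconvex losses thus have regret $\mathcal O(\sqrt{T\log d})$.
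\end{remark}

\subsection{Proof of the constrained regret and violation bounds}\label{sec:pf-main}

In cases (a) and (b), take $\kappa=1$ and let $N$ be the largest dyadic integer not exceeding $\sqrt{T/\log d}$. In case (c), let $N$ be the largest dyadic integer not exceeding $T^\beta$, and take $\kappa=N^{3/2}/(\Gamma T)$, so that $\kappa\Gamma\le1$. In all cases $4\le N\le T$.

Since the classes are convex, $F^t$ belongs to $\cC+\cD$, $\cS$ and $\cC+\cW(\kappa\Gamma)$ respectively. Theorem \ref{thm:base} therefore applies within each phase, with $A=R_N$ in cases (a) and (b) and $A=R_N+10N$ in case (c). Set
\[
\zeta=\sqrt{2T\log(3\bar MT^2/\delta)},\qquad U=2A+2\kappa\zeta.
\]

\begin{proof}[Proof of Theorem \ref{thm:main}]
The variable $\dotp{\lambda^t}{c^t(\pi)}$ lies in $[-1,1]$ and has nonpositive conditional mean. Given $\cF_t$ and the functions of slot $t$, the decision has law $P^t$. The oscillation of $c_i^t$ is at most $2$ and that of $f^t$ is at most $4$. By the Azuma--Hoeffding inequality and a union bound, with probability at least $1-\delta$ we have, for all intervals $I$ of slots and all $i$,
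\begin{equation}\label{eq:event}
\sum_{t\in I}\dotp{\lambda^t}{c^t(\pi)}\le\zeta,\qquad
\sum_{t<T}\big(c_i^t(\mu^t)-c_i^t(P^t)\big)\le\zeta,\qquad
\sum_{t<T}\big(f^t(\mu^t)-f^t(P^t)\big)\le2\zeta.
\end{equation}
We work on this event.

Let $I$ be the set of slots of phase $\nu$, let $Q$ be the queue vector at its end, and put $r_\nu=\sum_{t\in I}(f^t(P^t)-f^t(\pi))$. The standard bound for exponential weights with gains in $[-1,1]$ is
\[
\max_iQ_i-\sum_{t\in I}\dotp{\lambda^t}{c^t(P^t)}\le\frac{\log\bar M}\eta+\frac{\eta|I|}2\le\zeta.
\]
Together with Theorem \ref{thm:base} and \eqref{eq:event}, it gives
\begin{equation}\label{eq:phase}
2^{-\nu}r_\nu+\kappa\max_iQ_i\le2A+2\kappa\zeta=U.
\end{equation}

The queue of the zero function stays at $0$, so $r_\nu\le2^\nu U$ in every phase. If the phase ends because the threshold is reached, \eqref{eq:phase} gives $r_\nu\le-2^\nu U$. Hence, if $n$ is the last phase,
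\[
\sum_{\nu\le n}r_\nu\le2^nU-\sum_{\nu<n}2^\nu U=U,\qquad\text{and so}\qquad\Reg(\pi)\le U+2\zeta.
\]

We also have $r_\nu\ge-4T$ and $U\ge4$. A phase can therefore reach the threshold only if $2^\nu\le T$, and there are at most $\log_2(4T)$ phases. Each of them ends with all $Q_i\le2U/\kappa+1$. By \eqref{eq:event},
\[
\Vio\le(2U/\kappa+1)\log_2(4T)+\zeta.
\]
In cases (a) and (b), $U+\zeta\le C\Lambda$. In case (c), $U=\tO(T^\beta)$ and $1/\kappa\le C\Gamma T^{1-3\beta/2}$.
\end{proof}

\section{Lower bounds}

The order $\sqrt T$ in Theorem \ref{thm:main}(a),(b) is necessary. Linear losses force it for the regret, and constant constraints $h^t\equiv\sigma_t$ force it for the violation. The other lower bounds need only one deterministic equality $h^t=h$, known to the learner in advance.

Say that a randomized algorithm \emph{achieves $(R,V)$ for $h$} if $\E\Reg(\mu^*)\le R$ and $\E\Vio\le V$ for every fixed sequence of convex $1$-Lipschitz losses and every point $\mu^*$ with $h(\mu^*)=0$.

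\begin{theorem}\label{thm:lower}
Let $R\ge1$ and $d\ge CR$. In each of the following cases there is a function $h$ with $|h|\le1$ such that every algorithm achieving $(R,V)$ for $h$ obeys the stated bound.
\begin{enumerate}
\item[(a)] $h\in\cS$ is quadratic, and $R+V\ge cT/\sqrt R$.
\item[(b)] $h\in\cC$, and $R+V\ge cT$.
\item[(c)] The decision set is the Euclidean unit ball, Lipschitz constants refer to $\|\cdot\|_2$, $h(\mu)=(\|\mu\|_2^2-1)/2$, and $R+V\ge cT$.
\end{enumerate}
\end{theorem}

By part (a), regret $\tO(T^\beta)$ with $\beta<2/3$ forces violation $\widetilde\Omega(T^{1-\beta/2})$, and the two cannot both be $o(T^{2/3})$. Thus Theorem \ref{thm:main}(c) is tight up to logarithms over its whole range. The quadratic that we construct takes values above $1/8$ and below $-1/8$, so even a two-sided Slater condition would not help. Comparison with Theorem \ref{thm:main}(a),(b) shows that the exponent $2/3$ requires both a nonsmooth loss and a constraint outside $\cD$.

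The theorem follows from the next lemma. Both are proved in Section \ref{sec:pf-lower}.

\begin{lemma}\label{lem:lower}
Let $h$ be $1$-Lipschitz on a convex decision set in a normed space, and let $r$ be an integer with $0<256R\le r\le T$. Suppose there are decisions $v_1,\dots,v_{2^r}$, linear functionals $\chi_i$ of norm at most $1$, and $\varepsilon>0$ such that
\[
h(v_i)=0,\qquad\chi_i(v_i)=\tfrac12,\qquad|\chi_i(v_j)|\le\tfrac1{16}\ \ (j\ne i),\qquad h\Big(\sum_ip_iv_i\Big)\le-\varepsilon\big(1-\max_ip_i\big)
\]
for all probability vectors $p$. Then every algorithm achieving $(R,V)$ for $h$ has $R+V\ge\varepsilon T/8$.
\end{lemma}

To make regret and violation at most $\varepsilon T$, Theorem \ref{thm:main}(a) uses $N=\tO(1/\varepsilon)$, and hence $d^{\tO(1/\varepsilon)}$ evaluations. This too is essentially optimal (Section \ref{sec:pf-query}).

\begin{proposition}\label{prop:query}
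Let $k\ge1$ be an integer, $d\ge\max\{k^2,C\}$, and $h(\mu)=(\|\mu\|_2^2-1/k)/2\in\cD$. Suppose an algorithm sees the losses only through at most $n_0$ queries in total, each returning a value and a subgradient. If it achieves $(R,V)$ for $h$ with $2R+V<3T/(32k)$, then $n_0+T\ge\frac12d^{k/32}$.
\end{proposition}

\section{Conclusions}

On the simplex, online learning with logarithmic dependence on the dimension needs neither affine equalities nor a convex Lagrangian. Smoothness of the constraints is enough. The optimal rate is $\sqrt T$ for differences of smooth convex functions and $T^{2/3}$ in general, up to logarithmic factors. The exact logarithmic factors remain open, as does the rate when the functions are observed only at the point played.

\section{Supplement}

We use one fact repeatedly. Let $u$ have a $1$-Lipschitz gradient, and let $x_0,\dots,x_k$ be a martingale in $\Delta$ whose steps have $\ell_1$ norm at most $s$. Expand each step to first order. The linear terms have mean zero, so
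\begin{equation}\label{eq:maurey}
|\E u(x_k)-\E u(x_0)|\le ks^2/2.
\end{equation}
In particular, $|\E_{x^{\otimes n}}u(\hat z_n)-u(x)|\le2/n$ for every $n$.

\subsection{Proof of Lemma \ref{lem:push}}\label{sec:pf-push}

Let $H_n(q)$ be the entropy of $(z_1,\dots,z_n)$. Then $D$ is the Bregman divergence of
\[
\omega=-3\sum_{n\le N\text{ dyadic}}\frac{H_n}n-\sum_{j=0}^J(H_{k_j+1}-H_{k_j}).
\]
Entropy and conditional entropy are concave and continuous. Hence $\omega$ is convex, $D\ge0$, and the update has a minimizer.

Suppose a law has a zero coordinate, and move it a fraction $s$ of the way toward the uniform law. The term $-H_N$ decreases by order $s\log(1/s)$. All other terms of the objective are convex and finite, so they increase by at most $\mathcal O(s)$. The minimizer therefore has full support, and $\omega$ is differentiable there. First-order optimality gives
\[
\dotp{\ell^t+N\nabla\omega(q^{t+1})-N\nabla\omega(q^t)}{q-q^{t+1}}\ge0\qquad\text{for all }q\in\cE,
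\]
which is the pushback inequality by the three-point identity.

Against the uniform law, $\KL_n\le n\log d$ and $\KL_{k+1}-\KL_k\le\log d$. There are $J+2$ dyadic integers $n\le N$, so $D(q,q^0)\le(3(J+2)+J+1)\log d$. \qed

\subsection{Proof of Lemma \ref{lem:convex}}

Write $\E,\E'$ for expectations under $q,q'$. Put $m_j=m_j^q$, $m_j'=m_j^{q'}$, $\xi_j=m_j'-m_j$ and $\gamma_j=\nabla\phi(m_j)$. The vectors $m'_j$ and $\xi_j$ are defined $q'$-almost surely. For $1\le j\le J$ let
\[
B_j=\phi(m_j)-\phi(m_{j-1})-\dotp{\gamma_{j-1}}{m_j-m_{j-1}}\in[0,4].
\]
This is a function of $z_1,\dots,z_{k_j}$.

\emph{The loss of the learner.} Since $(m_j)$ is a martingale under $q$, we have $\E B_j=\E\phi(m_j)-\E\phi(m_{j-1})$. The level played is below $j$ with probability $\theta_j=w_0+\dots+w_{j-1}=k_j/N$. Therefore
\begin{equation}\label{eq:played}
\phi(P_q)=\phi(m_0)+\sum_{j=1}^J(1-\theta_j)\E B_j.
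\end{equation}

\emph{The surrogate under $q'$.} Conditioning on the first $K$ positions gives $\E'\ell_{\phi,q}=\E'\phi(m_J)+\E'\dotp{\gamma_J}{\xi_J}$. Since $(m_j')$ is a martingale under $q'$,
\[
\E'\dotp{\gamma_{j-1}}{m_j-m_{j-1}}=\E'\dotp{\gamma_{j-1}}{\xi_{j-1}-\xi_j}.
\]
Telescoping $\phi(m_J)$ and setting $\gamma_{-1}=0$, we obtain
\begin{equation}\label{eq:surrogate}
\E'\ell_{\phi,q}=\phi(m_0)+\sum_{j=1}^J\E'B_j+\sum_{j=0}^J\E'\dotp{\gamma_j-\gamma_{j-1}}{\xi_j}.
\end{equation}

\emph{The linear terms.} The chain rule and Pinsker's inequality give $\KL_{k_j+1}-\KL_{k_j}\ge\frac12\E'\|\xi_j\|_1^2$. Hence
\begin{equation}\label{eq:linear}
-\E'\dotp{\gamma_j-\gamma_{j-1}}{\xi_j}\le2\E'\|\xi_j\|_1\le N\big(\KL_{k_j+1}-\KL_{k_j}\big)+\frac2N.
\end{equation}

\emph{The remainders.} Let $s=\theta_j/2$. We use the Donsker--Varadhan inequality, then $e^{-y}\le1-y+y^2/2$ for $y\ge0$, and then $B_j^2\le4B_j$:
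\[
-s\E'B_j\le\KL_{k_j}+\log\E e^{-sB_j}\le\KL_{k_j}-s(1-2s)\E B_j.
\]
Dividing by $s$ gives
\begin{equation}\label{eq:remainder}
(1-\theta_j)\E B_j\le\E'B_j+\frac{2N}{k_j}\KL_{k_j}.
\end{equation}
Subtract \eqref{eq:surrogate} from \eqref{eq:played}, and apply \eqref{eq:linear} and \eqref{eq:remainder}. \qed

\subsection{Proof of Lemma \ref{lem:smooth}}\label{sec:pf-smooth}

We first split $u(\hat z_N)$ into scales. Let $c_u$ be the midpoint of the range of $u$ on the vertices, and put $\psi_1(z)=u(e_{z_1})-c_u$. For dyadic $n=2k$, put
\[
\psi_n(z)=u(\hat z_n)-\E_\sigma u\Big(\hat z_n+\frac1n\sum_{l=1}^k\sigma_l(e_{z_l}-e_{z_{k+l}})\Big).
\]
This depends only on $z_1,\dots,z_n$. The argument of the second term is the value of $\hat z_k$ after positions $l$ and $k+l$ are swapped for each $l$ with $\sigma_l=-1$. Thus, for exchangeable $q$ and dyadic $k$,
\begin{equation}\label{eq:scales}
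\E_qu(\hat z_k)=c_u+\sum_{n\le k\text{ dyadic}}\E_q\psi_n.
\end{equation}
By \eqref{eq:maurey} with $n/2$ steps of size $2/n$, and by \eqref{eq:width},
\begin{equation}\label{eq:psi}
|\psi_n|\le\frac1n\quad(u\in\cS),\qquad|\psi_n|\le\frac{\Gamma}{\sqrt{2n}}\quad(u\in\cW(\Gamma)).
\end{equation}
These bounds hold for $n=1$ as well, because the oscillation of $u$ on $\Delta$ is at most $2$ in the first case and at most $\Gamma$ in the second.

\emph{Part (i).} Here $|\psi_n|\le n^{-1/2}$, so Pinsker's inequality gives
\[
\E_q\psi_n-\E_{q'}\psi_n\le\sqrt{\frac{2\KL_n}n}\le\frac Nn\KL_n+\frac1{2N}.
\]
Sum over the $J+2$ scales and use \eqref{eq:scales}.

\emph{Part (ii).} For $\cS$ this is \eqref{eq:maurey}. For $\cW(\Gamma)$, symmetrization with an independent sample gives $\E\rho(\hat z_N-x)\le\Gamma/\sqrt N$.

\emph{Part (iii).} All expectations are under $q$. Fix $j\ge1$, and put $k=k_j$ and $m=m_j^q$. Let $\hat z'$ be the empirical point of positions $k+1,\dots,2k$. It has the same law as $\hat z_k$, and $m=\E[\hat z'\mid z_1,\dots,z_k]$.

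Let $v\in\cS$ be convex. Jensen's inequality gives $\E v(m)\le\E v(\hat z_k)$. For the other direction we use the swap argument of \citet{be}. Let $\tilde z_k$ be the value of $\hat z_k$ after positions $1$ and $k+1$ are swapped. By convexity and exchangeability,
\begin{align*}
\E v(m)-\E v(\hat z_k)&\ge\E\dotp{\nabla v(\hat z_k)}{m-\hat z_k}=\E\dotp{\nabla v(\hat z_k)}{e_{z_{k+1}}-e_{z_1}}\\
&=\tfrac12\E\dotp{\nabla v(\hat z_k)-\nabla v(\tilde z_k)}{e_{z_{k+1}}-e_{z_1}}\ge-\frac2k.
\end{align*}
For $u\in\cD$ it follows that $\E u(m)\le\E u(\hat z_k)+2/k$. By \eqref{eq:scales} and \eqref{eq:psi}, $\E u(\hat z_k)\le\E u(\hat z_N)+1/k$. Level $0$ costs at most the oscillation of $u$. Averaging over the levels gives
\[
u(P_q)-\E u(\hat z_N)\le\frac2N\cdot2+\sum_{j=1}^J\frac{k_j}N\cdot\frac3{k_j}=\frac{3J+4}N.
\]

For $u\in\cW(\Gamma)$, Jensen's inequality and random swaps give
\[
\E u(m)-\E u(\hat z_k)\le\E\rho(m-\hat z_k)\le\E\rho(\hat z'-\hat z_k)\le\Gamma/\sqrt k.
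\]
By \eqref{eq:scales} and \eqref{eq:psi}, $\E u(\hat z_k)\le\E u(\hat z_N)+2\Gamma/\sqrt k$. The average over the levels is at most $2\Gamma/N+(3\Gamma/N)\sum_{j=1}^J2^{j/2}\le9\Gamma/\sqrt N$. \qed

\medskip
For Remark \ref{rem:sharp}, use $|\psi_n|\le1/n$ in part (i):
\[
\E_q\psi_n-\E_{q'}\psi_n\le\frac{\sqrt{2\KL_n}}n\le Nn^{-3/2}\KL_n+\frac{n^{-1/2}}{2N}.
\]
The sum of $n^{-1/2}$ over dyadic $n$ is less than $4$. The error in part (i) becomes at most $2/N$, and $D(q,q^0)\le4\log d$. The proof of Theorem \ref{thm:base}(b) is otherwise unchanged.

\subsection{Proof of Lemma \ref{lem:width}}\label{sec:pf-width}

Let $u\in\cS$. Define $G(y)\in\R^d$ by $G_i(y)=\dotp{\nabla u(y)}{e_i-y}$, and let $\rho(v)=\sup_{y\in\Delta}|\dotp{G(y)}v|$. The vectors $G(y)$ and $\nabla u(y)$ differ by a multiple of the all-ones vector. The mean value theorem therefore gives $|u(x)-u(y)|\le\rho(x-y)$. Also $|G_i|\le2$, and $G_i$ is $3$-Lipschitz for $\|\cdot\|_1$.

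\emph{A net for the gradients.} Let $\hat y$ be the empirical point of $n$ independent draws from $y$. For $s\in(0,1]$ and every $x\in\Delta$,
\[
\Big|G_i(x)-\frac{u((1-s)x+se_i)-u(x)}s\Big|\le2s.
\]
Apply this at $x=y$ and $x=\hat y$, and apply \eqref{eq:maurey} to both terms of the numerator. With $s=n^{-1/2}$ we get
\[
|\E G_i(\hat y)-G_i(y)|\le4s+\frac4{sn}=\frac8{\sqrt n}.
\]
Changing one draw changes $G_i(\hat y)$ by at most $6/n$. By McDiarmid's inequality, $G_i(\hat y)$ is sub-Gaussian with variance proxy $9/n$. Hence
\[
\E\|G(\hat y)-G(y)\|_\infty\le\frac{8+3\sqrt{2\log2d}}{\sqrt n}\le r_n:=12\sqrt{\frac{\log2d}n}.
\]
So among the at most $d^n$ empirical points of $n$ draws there is one, $y_n$, with $\|G(y_n)-G(y)\|_\infty\le r_n$.

\emph{Chaining.} Let $X=\sum_{l\le k}\sigma_l(e_{a_l}-e_{b_l})$, and let $n_*$ be the largest dyadic integer not exceeding $k$. Write
\[
G(y)=G(y_1)+\sum_{2\le n\le n_*\text{ dyadic}}\big(G(y_n)-G(y_{n/2})\big)+\big(G(y)-G(y_{n_*})\big).
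\]
As $y$ varies, the term with index $n\ge1$ takes at most $d^{3n/2}$ values, each of sup norm at most $3r_n$. Their inner products with $X$ are sub-Gaussian with variance proxy $k(6r_n)^2$. The expected maximum of their absolute values is at most
\[
6r_n\sqrt k\,\sqrt{3n\log2d}\le125\sqrt k\log2d.
\]
There are at most $\log_2(2T)$ such terms. The last term contributes at most $2kr_{n_*}\le34\sqrt k\log2d$. Thus $\E\rho(X)\le\Gamma_0\sqrt k$. \qed

\subsection{Proof of Corollary \ref{cor:abs}}\label{sec:pf-abs}

For $u=h_j^t$, define $\psi_n$ for all dyadic $n$ as in Section \ref{sec:pf-smooth}, but with $c_u=0$. Then $|\psi_n|\le1/n$ still holds. By \eqref{eq:scales} and \eqref{eq:maurey}, $h_j^t(x)=\sum_n\E_{x^{\otimes n}}\psi_n$ for every $x\in\Delta$.

Apply Hoeffding's inequality to the time average of $\psi_n(z)$, for each $j$, $t$, $n$ and $z\in[d]^n$, with failure probability $\delta/(2nd^nMT)$. With probability at least $1-\delta$, for all $j$ and $t$,
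\[
\sup_{\Delta}|\hat h_j^t-\bar h_j|\le\sum_{n\text{ dyadic}}\frac1n\sqrt{\frac{2n\log(4dMT/\delta)}{t+1}}\le\varepsilon_t.
\]
On this event the new constraints vanish at $\pi$. Feasibility entered Section \ref{sec:pf-main} only through the first inequality of \eqref{eq:event}. That inequality now follows by applying Azuma--Hoeffding to the terms $g_i^t$ alone.

The new constraints take values in $[0,1]$. In case (a) they belong to $\cC+\cD$, because $[v-v'-\varepsilon]_+=\max\{v-\varepsilon,v'\}-v'$. In case (c) they belong to $\cW(\Gamma_0)$, with the seminorm of $\hat h_j^t$. The rest of the proof therefore applies. Finally,
\[
|\bar h_j|\le[\hat h_j^t-\varepsilon_t]_++[-\hat h_j^t-\varepsilon_t]_++2\varepsilon_t,
\]
and $\sum_{t<T}\varepsilon_t\le10\sqrt{T\log(4dMT/\delta)}\le C\Lambda$. \qed

\subsection{Proofs of Lemma \ref{lem:lower} and Theorem \ref{thm:lower}}\label{sec:pf-lower}

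\begin{proof}[Proof of Lemma \ref{lem:lower}]
Start with $S_{-1}=\{v_1,\dots,v_{2^r}\}$. In slot $t$, if $|S_{t-1}|\ge2$, then with probability $r/(2T)$ let $S_t$ be a uniformly random half of $S_{t-1}$. Otherwise let $S_t=S_{t-1}$. Put $f^t=\dist(\cdot,\conv S_t)$.

These losses are independent of the learner, and every point of $S_{T-1}$ is feasible and has zero loss in all slots. Averaging the guarantee over the losses gives $\E\sum_tf^t(\mu^t)\le R$ and $\E\Vio\le V$.

Let $y^t=\sum_ip_iv_i$ be a point of $\conv S_{-1}$ nearest to $\mu^t$, and put $d_t=\|\mu^t-y^t\|\le f^t(\mu^t)$. Call slot $t$ \emph{heavy} if some $p_i>1/2$. In that case $\chi_i(y^t)\ge7/32$. If moreover $v_i\notin S_t$, then $\chi_i\le1/16$ on $\conv S_t$, and so
\[
f^t(\mu^t)\ge\max\{d_t,\ 5/32-d_t\}\ge1/16.
\]
Given the past and $\mu^t$, the event $v_i\notin S_t$ has probability at least $r/(4T)$ whenever $|S_{t-1}|\ge2$. Therefore
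\[
\sum_t\Pr\big(t\text{ is heavy},\ |S_{t-1}|\ge2\big)\le\frac{64TR}r\le\frac T4.
\]
The expected number of halvings is at most $r/2$, so $\Pr(|S_{t-1}|\ge2)\ge1/2$ by Markov's inequality. Hence at least $T/4$ slots are not heavy, in expectation. In these slots $h(y^t)\le-\varepsilon/2$, and in all slots $h(y^t)\le0$. It follows that
\[
V\ge-\E\sum_th(\mu^t)\ge\frac{\varepsilon T}8-\E\sum_td_t\ge\frac{\varepsilon T}8-R.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Let $r=\lceil256R\rceil$. If $r>T$, then $R\ge T/257$ and there is nothing to prove. Otherwise take a dyadic $k\in[1024r,2048r)$, so that $d\ge4k$ when $C$ is large enough. Let $H$ be a $k\times k$ Hadamard matrix.

\emph{A packing.} We claim that there are $s_1,\dots,s_{2^r}\in\{\pm1\}^k$ such that, with $t_j=\mathrm{sign}(H^\top s_j)\in\{\pm1\}^k$,
\begin{equation}\label{eq:code}
\|H^\top s_i\|_1\ge\frac{k^{3/2}}2,\qquad|\dotp{s_i}{s_j}|\le\frac k8,\qquad|s_i^\top Ht_j|\le\frac{k^{3/2}}8\qquad(i\ne j).
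\end{equation}
Draw $4\cdot2^r$ independent uniform sign vectors. The variable $k^{-3/2}\|H^\top s_i\|_1$ is at most $1$. Its mean is at least $1/\sqrt2$, by the inequality $\E|\sum_l\sigma_la_l|\ge\|a\|_2/\sqrt2$ \citep{szarek}. So each vector satisfies the first condition with probability at least $0.4$. Consequently, at least a quarter of them satisfy it with probability at least $0.2$.

For $i\ne j$, condition on $s_j$ and note that $\|Ht_j\|_2=k$. By Hoeffding's inequality, each of the other two conditions fails with probability at most $2e^{-k/128}$. The union over all pairs has probability at most $64\cdot4^re^{-8r}<0.1$. This proves the claim.

\emph{Part (a).} Divide the first $4k$ coordinates of $\mu$ into four blocks of size $k$. Let $a(\mu)$ be the first block minus the second, and $b(\mu)$ the third minus the fourth. Every pair $(a,b)$ with $\|a\|_1+\|b\|_1\le1$ comes from some $\mu\in\Delta$. Put
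\[
\theta=\frac1{8\sqrt k},\qquad h(\mu)=a(\mu)^\top Hb(\mu)-\theta.
\]
The first and second partial derivatives of $h$ are bounded by $1$ on $\Delta$, so $h\in\cS$. Its extreme values are $\pm1/4-\theta$. Choose $v_i\in\Delta$ with
\[
a(v_i)=\frac{s_i}{2k},\qquad b(v_i)=\frac{k^{3/2}}{2\|H^\top s_i\|_1}\cdot\frac{t_i}{2k},
\]
and let $\chi_i(\mu)=\dotp{s_i}{a(\mu)}$. By \eqref{eq:code}, the $\chi_i$ are as in Lemma \ref{lem:lower}. Moreover $a(v_i)^\top Hb(v_i)=\theta$, and $a(v_i)^\top Hb(v_j)\le\theta/4$ for $i\ne j$. Thus $h(v_i)=0$ and
\[
h\Big(\sum_ip_iv_i\Big)\le-\frac{3\theta}4\Big(1-\sum_ip_i^2\Big)\le-\frac{3\theta}4\big(1-\max_ip_i\big).
\]
Lemma \ref{lem:lower} gives $R+V\ge3T/(256\sqrt k)\ge cT/\sqrt R$.

\emph{Part (b).} Keep the same $v_i$ and $\chi_i$, and take $h=\max\{0,\max_i\chi_i\}-1/2\in\cC$. Since $\chi_i(\sum_jp_jv_j)\le p_i/2+(1-p_i)/16$, the lemma applies with $\varepsilon=7/16$.

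\emph{Part (c).} Take $v_i=s_i/\sqrt k$, padded with zeros, and $\chi_i=\dotp{v_i}\cdot/2$. Since $|\dotp{v_i}{v_j}|\le1/8$ for $i\ne j$, we have $h(\sum_ip_iv_i)\le-\frac7{16}(1-\sum_ip_i^2)$. The lemma again applies with $\varepsilon=7/16$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:query}}\label{sec:pf-query}

Take $k$ disjoint blocks of $b=\lfloor d/k\rfloor$ coordinates, and consider the sets that contain one coordinate from each block. Each such set shares more than $k/8$ elements with at most $2^kb^{7k/8}$ of them. A greedy choice therefore gives sets $E_1,\dots,E_n$ with pairwise intersections of size at most $k/8$, where $n\ge(b^{1/8}/2)^k\ge d^{k/32}$.

Let $v_i$ be uniform on $E_i$, and let $Y=\conv\{v_1,\dots,v_n\}$. Then $h(v_i)=0$ and $h(\sum_ip_iv_i)\le-\frac7{16k}(1-\max_ip_i)$. With distances in $\ell_1$ and $\mu(E)=\sum_{a\in E}\mu_a$, define
\[
f_0(\mu)=\max\Big\{\dist(\mu,Y),\ \max_i\mu(E_i)-\tfrac18\Big\}.
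\]
Let $f_i$ be the same function with index $i$ omitted from the inner maximum. Then $f_i\in\cC$, $f_i\ge0$ and $f_i(v_i)=0$.

We claim that $2f_0-h\ge3/(16k)$ on $\Delta$. Let $y=\sum_ip_iv_i$ be a point of $Y$ nearest to $\mu$, so that $h(\mu)\le h(y)+f_0(\mu)$. If all $p_i\le1/2$, then $h(y)\le-7/(32k)$. Otherwise $h(y)\le0$ and $f_0(\mu)\ge\max\{\|\mu-y\|_1,\ 3/8-\|\mu-y\|_1\}\ge3/16$. The claim follows in both cases.

Let $\iota(\mu)$ be the least index that maximizes $\mu(E_i)$. If $i\ne\iota(\mu)$, then $f_i(\mu)=f_0(\mu)$, and the oracle can return the same subgradient for both functions. Suppose that $n_0+T\le n/2$, and use the loss $f_i$ in every slot, with $i$ uniformly random.

The run of the algorithm on $f_0$ queries or plays at most $n/2$ points. With probability at least $1/2$, none of them has $\iota(\mu)=i$. On this event the run on $f_i$ with the same random bits is identical, and the claim gives $2\Reg(v_i)+\Vio\ge3T/(16k)$. The left side is always nonnegative, so $2R+V\ge3T/(32k)$. This contradicts the hypothesis. \qed

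\end{document}
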